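\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\VV}{\mathcal V}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Some Random Oracles Are Better Than Others}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact learning from random examples drawn from $t$ fixed biased product distributions. Arpe and Mossel showed that if the biases are separated by $\gamma$, then $k$-juntas are learnable in time $n^{k/t}\poly(n,2^k,\gamma^{-k})$. From the same oracles we learn every Boolean function of degree $k$, and thus every decision tree of depth $k$, in time $n^{(3/4+\epsilon)k/t}\poly(n,2^k,(t\gamma)^{-k})$. We then show that the exponent is governed by the arithmetic height $H\ge t$ of the set of biases: it is $O(k/H)$. For any $t$ rational biases, $H$ is essentially their total bit length, and the exponent drops to $O(k/(t\log t))$. We prove a matching statistical query lower bound of $n^{\Omega(k/H)}$ for every set of algebraic biases whose conjugates are bounded away from $0$ and $1$. Our techniques include a closure property of biased Fourier spectra and a construction of functions that are correlation immune under several measures at once.
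\end{abstract}

\section{Introduction}

\subsection{Motivation}

A Boolean function of $n$ variables is a \emph{$k$-junta} if at most $k$ of the variables affect its value. Under the uniform distribution, all known algorithms for learning $k$-juntas from random examples take time $n^{\Omega(k)}$~\cite{MOS,Val}. Arpe and Mossel~\cite{AM} found that the problem becomes easier when the examples come from several sources. In their model the learner has $t$ oracles. The $i$-th oracle returns examples whose bits are independent and equal to $1$ with probability $p_i$, which we call its \emph{bias}. The learner does not choose the biases, and the target may depend on them. The main theorem of~\cite{AM} (Theorem~3 there) gives running time
\begin{equation}\label{eqn:AM}
n^{k/t}\poly(n,2^k,\gamma^{-k})
\end{equation}
for biases that are $\gamma$ apart and bounded away from $0$ and $1$.

Arpe and Mossel asked whether several oracles also help with decision trees, whether $o(k)$ oracles can make the running time polynomial in $n$, and what can be done with one explicitly given bias. The last two questions are instances of a more general one: given a set of biases, what is the right exponent of $n$? In this paper we improve~(\ref{eqn:AM}), extend it to decision trees of depth $k$, and show that $k/t$ is usually not the right order of magnitude.

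\subsection{Our Results}

The \emph{degree} of $f:\{0,1\}^n\to\{-1,1\}$ is its degree as a real multilinear polynomial. Both $k$-juntas and decision trees of depth $k$ have degree at most $k$, and the latter may depend on $2^k-1$ variables. Throughout, $R=\{p_1<\dots<p_t\}\subseteq[\alpha,1-\alpha]$ is the set of biases, $\delta$ is the failure probability, and logarithms are binary. For $0<\gamma\le1$, we call $R$ \emph{$\gamma$-separated} if $p_{i+1}-p_i\ge\gamma$ for all $i<t$. In the upper bounds we assume $t\le k\le n$.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$, and let $R$ be $\gamma$-separated. Then Boolean functions of degree at most $k$ are exactly learnable from $M=\poly(\log n,\alpha^{-k},(2/(t\gamma))^k,\log(1/\delta))$ examples in time
\[n^{(3/4+\epsilon)k/t}\cdot\poly(M,n)\;.\]
\end{theorem}

Compared with~(\ref{eqn:AM}), the class is larger, the exponent is smaller, and $\gamma$ is replaced by $t\gamma$.\footnote{We regard $\alpha$ as a constant in this comparison. The statement in~\cite{AM} has $\alpha^{-\lceil k/t\rceil}$ in place of $\alpha^{-k}$, but its proof uses a reduction (Proposition~2 there) that also costs $\alpha^{-k}$.} The constant $3/4$ comes from known methods based on fast matrix multiplication. The main new point is that the whole trade-off holds for functions of degree $k$.

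Our second result gains more than a constant factor in the exponent. For a nonzero polynomial $P=a\prod_z(q-z)$, let
\[\MM(P)=|a|\prod_z\max(2,|z|)\;.\]
This is the Mahler measure of $P$, taken on the circle of radius $2$. If all biases are algebraic, let $P_R$ be the product of their distinct minimal polynomials over $\Z$, and define the \emph{height} of $R$ to be $H(R)=\log\MM(P_R)$. Note that $H(R)\ge\deg P_R\ge t$.

\begin{theorem}\label{thm:height}
Let $R$ consist of algebraic numbers, $H=H(R)$, and $h=\max_i H(\{p_i\})$. Then Boolean functions of degree at most $k$ are exactly learnable from $M=\poly(\log n,\alpha^{-k},2^{kh},\log(1/\delta))$ examples in time
\[n^{3k/H}\cdot\poly(M,n)\;.\]
If instead some bias is transcendental, time $c(k,R)\cdot\poly(n,\log(1/\delta))$ suffices, for some function $c$.
\end{theorem}

For fractions $p_i=a_i/b_i$ in lowest terms, $H=\sum_i\log(2b_i)$. The $j$-th smallest denominator is at least $\sqrt{2j}$, so $H\ge\frac12t\log t$ for \emph{any} $t$ rational biases. For instance, the biases $i/(t+1)$ with $t\ge2$ give running time
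\[n^{6k/(t\log t)}\poly(n,t^k)\;,\]
where~(\ref{eqn:AM}) gives $n^{k/t}\poly(n,t^k)$. Thus $O(k/\log k)$ of these oracles achieve the time $\poly(n,k^k)$ for which~\cite{AM} uses $k$ oracles. A single bias $a/b$ gives time $n^{3k/\log(2b)}\poly(n,b^k)$.

The exponent in Theorem~\ref{thm:height} has the right order for statistical query (SQ) algorithms, already for juntas.

\begin{theorem}\label{thm:lower}
For every $\alpha>0$ there is a constant $C$ with the following property. Let $R$ consist of algebraic numbers, and suppose that all complex roots of $P_R$ have distance at least $\alpha$ from $0$ and $1$. Let $H=H(R)$, $k\ge CH$, and $n\ge3k$. If an SQ algorithm exactly learns $k$-juntas under the biases $R$ with probability $2/3$, using $Q$ queries of tolerance $\tau$, then
\[Q/\tau^2\ \ge\ \tfrac13\,(n/k)^{k/(CH)}\;.\]
\end{theorem}

For rational biases the hypothesis just says $R\subseteq[\alpha,1-\alpha]$. Our algorithm has an SQ version, so under the hypotheses of Theorem~\ref{thm:lower} the SQ exponent is $\Theta_\alpha(k/H)$, both for $k$-juntas and for functions of degree $k$.

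Finally, we return to worst-case real biases. For juntas, arithmetic gives a further saving even here: the next exponent is below $3k/(4t)$ for every $t\ge2$.

\begin{theorem}\label{thm:junta}
Let $R$ be $\gamma$-separated. Then $k$-juntas are exactly learnable in time $n^{0.71k/(t-0.1)}\poly(M,n)$ from $M=\poly(\log n,\alpha^{-k},\gamma^{-k},\log(1/\delta))$ examples.
\end{theorem}

In the worst case, saving more than a constant factor, by any kind of algorithm, would give the same saving under the uniform distribution.

\begin{theorem}\label{thm:reduction}
For every $t$ there is a $1/(7t)$-separated set of $t$ biases in $[1/5,4/5]$ with the following property. If $12tk$-juntas on $12tn$ variables are exactly learnable from these oracles in time $T$, then $k$-juntas on $n$ variables are exactly learnable under the uniform distribution in time $\poly(T,n,t)$.
\end{theorem}

In particular, if $o(k)$ \emph{arbitrary} well-separated biases allowed running time $c(k)\poly(n)$, then the uniform distribution alone would allow a running time of this form.

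\subsection{Our Methods}

Up to normalization, the $q$-biased Fourier coefficient of $f$ at a set $U$ is an integer polynomial $G_U(q)$. The derivatives of $G_U$ are sums of coefficients at supersets of $U$. Arpe and Mossel use this for $U=\emptyset$ to find one relevant variable, and then branch on all assignments to the variables found so far. With exponentially many relevant variables, such branching is too expensive.

We grow a family $K$ of sets instead. The difficulty is that $G_U$ can vanish identically although $U$ matters. For example, $G_{\{1\}}=0$ for the tree ``if $x_1$ then $x_2$ else $x_3$''. We show that as long as $K$ is incomplete, $G_U\ne0$ for some new set $U$ that either extends a member of $K$ by one element or is the union of two members. The exponent is then bounded by the order to which a nonzero $G_U$ can vanish on all of $R$. Counting roots bounds this order by $k/t$. Since $G_U$ has integer coefficients of size $2^{O(k)}$, the order is also $O(k/H)$.

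For the lower bound we go in the opposite direction. We construct an integer polynomial whose derivative is divisible by a high power of $P_R$, and we use block designs to realize it as the acceptance probability of a Boolean function.

\subsection{Related Work}

Let $\omega$ be the exponent of matrix multiplication. It was recently shown that $\omega\le9/4$~\cite{OAI}; see~\cite{Pass} for an algorithm using integer arithmetic. Under the uniform distribution, Valiant~\cite{Val} learns juntas with exponent about $\omega k/4$, which is better than our bounds in that special case, and noisy $k$-parities with exponent about $\omega k/3$. Our Lemma~\ref{lem:outlier} is the refinement of his correlation search by Karppa, Kaski, and Kohonen~\cite{KKK}. In terms of $\omega$, the constant $3/4$ in Theorem~\ref{thm:main} is $\omega/3$.

Apart from~\cite{AM}, the closest work is the second model of Kalai, Samorodnitsky, and Teng~\cite{KST}. They learn decision trees of logarithmic depth in polynomial time when each example has its own bias, drawn from an interval. The case of $t=k$ evenly spread biases in Theorem~\ref{thm:main} is essentially their result, and we borrow from them the idea of examining the monomials of lowest degree in a residual. The direct way to prevent cancellation among these monomials is to square the residual. This doubles the degree and hence the exponent, a loss that Proposition~\ref{prop:closure} avoids.

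Fast algorithms are also known if the learner may choose product distributions~\cite{BF,HRBRP}, or if the biases are perturbed at random after the target is fixed~\cite{KT,KST,CMM}. These results do not apply to all targets under a given set of biases.

The Mahler measure and Liouville estimates that we use are classical~\cite{BG}, and the auxiliary polynomial in Section~\ref{sec:junta} comes from the integer Chebyshev problem~\cite{BE}. Our lower bound relies on the designs of Kuperberg, Lovett, and Peled~\cite{KLP}, and its last step is the usual second-moment argument for statistical queries~\cite{BFJ}.

\subsection{Organization of this Paper}

Section~\ref{sec:prelim} collects notation and tools. We prove the closure property in Section~\ref{sec:closure} and turn it into an algorithm in Section~\ref{sec:alg}. Theorems~\ref{thm:main} and~\ref{thm:height} are proved in Section~\ref{sec:levels}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:further} contains the proofs of Theorems~\ref{thm:junta} and~\ref{thm:reduction} and some open problems.

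\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation and Learning Theory}

We write $[n]=\{1,\dots,n\}$ and $x_S=\prod_{i\in S}x_i$. The Hamming weight of $x$ is $|x|$, and $1_S$ is the indicator vector of $S$. For a univariate polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Let $\mu_q$ be the product measure on $\{0,1\}^n$ with $\Pr[x_i=1]=q$, and let $\E_q$ be expectation under $\mu_q$. (In the notation of~\cite{AM}, the bias is $r=2q-1$.) The oracle of bias $p$ returns $(x,f(x))$ with $x\sim\mu_p$. An \emph{exact} learner outputs a representation of $f$ with probability at least $1-\delta$. Our learners are given the parameters that appear in the bounds, but not the biases themselves. Since $\alpha\le1/2$, factors $2^{O(k)}$ are polynomial in $\alpha^{-k}$.

A \emph{statistical query}~\cite{Kea} of tolerance $\tau$ consists of a bias $p\in R$ and a function $\phi:\{0,1\}^n\times\{-1,1\}\to[-1,1]$. The answer may be any number within $\tau$ of $\E_p[\phi(x,f(x))]$.

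\subsection{Fourier Coefficients and Derivatives}

For $f=\sum_Sc_Sx_S:\{0,1\}^n\to\R$ and $U\subseteq[n]$, define
\[G_U(q)=G_U^f(q)=\sum_{S\supseteq U}c_S\,q^{|S\setminus U|}\;.\]
Then $G_U(0)=c_U$ and $G_\emptyset(q)=\E_q[f]$. Expanding around $(q,\dots,q)$ gives
\begin{equation}\label{eqn:taylor}
f(x)=\sum_UG_U(q)\prod_{i\in U}(x_i-q)\;.
\end{equation}
The products on the right are orthogonal under $\mu_q$, so
\begin{equation}\label{eqn:fourier}
\E_q\Bigl[f\cdot\prod_{i\in U}(x_i-q)\Bigr]=(q(1-q))^{|U|}\,G_U(q)\;.
\end{equation}
The \emph{Fourier coefficient} with respect to the normalized products is $\hat f(U,q)=(q(1-q))^{|U|/2}G_U(q)$. Comparing the contributions of each monomial of $f$ shows that
\begin{equation}\label{eqn:russo}
\frac{G_U^{(j)}}{j!}=\sum_{S\supseteq U,\ |S\setminus U|=j}G_S\;.
\end{equation}
For $U=\emptyset$, this is the generalized Russo formula of~\cite{AM}.

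A \emph{face} of $f$ is a subset of some $S$ with $c_S\ne0$. Let $\Delta(f)$ be the family of all faces. Clearly $G_U=0$ unless $U$ is a face.

\begin{lemma}\label{lem:size}
Let $f:\{0,1\}^n\to\{-1,1\}$ have degree at most $k$. Then $|\Delta(f)|\le8^k$. Moreover, each $G_U=\sum_lg_lq^l$ has integer coefficients, degree at most $k-|U|$, and $\sum_l|g_l|2^l\le10^k$.
\end{lemma}
\begin{proof}
By M\"obius inversion, the $c_S$ are integers. Hence in the expansion $f=\sum_Ta_T\prod_{i\in T}(1-2x_i)$, each $a_T$ is a multiple of $2^{-k}$, and $a_T=0$ for $|T|>k$. Since $\sum_T a_T^2=1$, at most $4^k$ of the $a_T$ are nonzero, and $\sum_T|a_T|\le2^k$. Every face is contained in some $T$ with $a_T\ne0$, so $|\Delta(f)|\le 8^k$. Multiplying out gives $\sum_S|c_S|2^{|S|}\le\sum_T|a_T|5^{|T|}\le10^k$.
\end{proof}

\subsection{Finding Correlated Pairs}

The \emph{correlation} of $a,b\in\{-1,1\}^M$ is $|\langle a,b\rangle|/M$. The following lemma is a version of the main result of~\cite{KKK}. We include a proof because we need it for arbitrarily small $\rho$.

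\begin{lemma}\label{lem:outlier}
For every $\beta>\omega/3$ there is a constant $\kappa\ge2$ such that the following holds. Let $0<\rho\le1/2$. Suppose that we are given two lists of at most $N$ vectors in $\{-1,1\}^M$, and that at most $Z$ pairs (one vector from each list) have correlation above $\rho^\kappa$. Then with probability $1-\delta$ we can find exactly the pairs of correlation at least $\rho$, in time $N^{2\beta}\poly(M,Z,1/\rho,\log(N/\delta))$.
\end{lemma}
\begin{proof}
Choose $\omega'>\omega$ and $\kappa\ge 2$ with $2\omega'+2/(\kappa-1)\le6\beta$. Let $g=\lceil N^{1/3}\rceil$, and split each list into at most $g^2$ groups of size at most $g$. Let $\ell$ be the least integer with $\rho^{(\kappa-1)\ell}\le1/(16\sqrt g)$, so that $\rho^{-2\ell}\le\rho^{-2}(256g)^{1/(\kappa-1)}$.

Draw $D=\Theta(g\rho^{-2\ell}\log(N/\delta))$ independent uniform tuples from $[M]^\ell$. For a vector $a$, let $\tilde a\in\{-1,1\}^D$ list the products of its entries over these tuples. By Hoeffding's bound, with probability $1-\delta/2$ every $Y_{ab}=\langle\tilde a,\tilde b\rangle/D$ is within $\rho^\ell/(16\sqrt g)$ of its mean $(\langle a,b\rangle/M)^\ell$. Put $\theta=\rho^{2\ell}/4$. Then $Y_{ab}^2\ge\theta$ for \emph{heavy} pairs (correlation at least $\rho$), and $Y_{ab}^2\le\theta/(16g)$ for \emph{light} pairs (correlation at most $\rho^\kappa$).

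Give each list entry an independent random sign $\xi$. For groups $A$ and $B$ from the two lists, let
\[W_{AB}=\sum_{a\in A,\,b\in B}\xi_a\xi_bY_{ab}^2
=D^{-2}\Bigl\langle\sum_{a\in A}\xi_a\tilde a\tilde a^{\top},\ \sum_{b\in B}\xi_b\tilde b\tilde b^{\top}\Bigr\rangle\;.\]
All $W_{AB}$ can be computed by $2g^2$ matrix products of shape $D\times g\times D$ and one of shape $g^2\times D^2\times g^2$. This takes $O((D/g)^2g^{2\omega'})\le N^{2\beta}\poly(1/\rho,\log(N/\delta))$ operations.

If all pairs in $A\times B$ are light, then $\Pr[|W_{AB}|\ge\theta]\le1/256$ by Chebyshev's inequality. If some pair $(a,b)$ is heavy, this probability is at least $1/4$: whatever the other signs are, one of the four values of $(\xi_a,\xi_b)$ gives $|W_{AB}|\ge Y_{ab}^2$. Repeat with $O(\log(N/\delta))$ choices of signs, and mark the pairs of groups for which $|W_{AB}|\ge\theta$ in at least an eighth of the trials. With probability $1-\delta/2$, the marked pairs of groups contain all heavy pairs, and there are at most $Z$ of them. We search each in time $O(g^2M)$.
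\end{proof}

\section{A Closure Property of Biased Fourier Spectra}\label{sec:closure}

A \emph{complex} is a nonempty family $K$ of subsets of $[n]$ that is closed under taking subsets. Let
\[K^+=\{T\cup\{i\}: T\in K,\ i\in[n]\}\ \cup\ \{T\cup T':T,T'\in K\}\;.\]

\begin{proposition}\label{prop:closure}
Let $f:\{0,1\}^n\to\{-1,1\}$, and let $K$ be a complex. If $G^f_U$ is the zero polynomial for every $U\in K^+\setminus K$, then $\Delta(f)\subseteq K$.
\end{proposition}
\begin{proof}
Write $f=f_0+g$ with $f_0=\sum_{S\in K}c_Sx_S$. We have to show that $g=0$.

We first prove that $G_T^g=0$ for all $T\in K$, by downward induction on $|T|$. By~(\ref{eqn:russo}), the derivative of $G^g_T$ is $\sum_{i\notin T}G^g_{T\cup\{i\}}$. Terms with $T\cup\{i\}\in K$ vanish by induction. For the other terms, $G^f_{T\cup\{i\}}=0$ by assumption, and $G^{f_0}_{T\cup\{i\}}=0$ because $K$ is a complex. So $G_T^g$ is constant. Its value at $0$ is the coefficient of $x_T$ in $g$, which is zero.

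The expansion~(\ref{eqn:taylor}) of $f_0$ involves only sets in $K$, and we have just seen that the expansion of $g$ involves none. Therefore
\begin{equation}\label{eqn:orth}
\sum_xf_0(x)g(x)\,q^{|x|}(1-q)^{n-|x|}=\E_q[f_0g]=0\qquad\text{for all }q\in(0,1)\;.
\end{equation}

Suppose that $g\ne0$, and let $w$ be the least degree of a monomial of $g$. Then $g$ vanishes at all points of weight less than $w$, and for $|U|=w$ the value $g(1_U)$ is the coefficient of $x_U$ in $g$. Consider any $U$ with $|U|=w$ and $g(1_U)\ne0$. We have $U\notin K$ and $G^f_U(0)=c_U\ne0$, so the assumption gives $U\notin K^+$. Hence $x_U$ does not occur in the multilinear representation of $1-f_0^2$.

Since $f^2=1$, we have $1-f_0^2=g\cdot(2f_0+g)$ on the cube. This function vanishes below weight $w$, so its coefficient at $x_U$ equals its value at $1_U$. It follows that $f_0(1_U)=-g(1_U)/2$. The coefficient of $q^w$ on the left of~(\ref{eqn:orth}) is thus
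\[\sum_{|U|=w}f_0(1_U)g(1_U)=-\frac12\sum_{|U|=w}g(1_U)^2<0\;,\]
a contradiction.
\end{proof}

\section{Identifying One New Face Is Enough}\label{sec:alg}

\begin{definition}[Visibility]
Let $s\ge1$ be an integer and $0<\eta\le1$. A function $f$ is \emph{$(s,\eta)$-visible} at $R$ if for every nonempty $U$ with $G_U\ne0$ there are $p\in R$ and $0\le j<s$ such that $|G_U^{(j)}(p)|/j!\ge\eta$.
\end{definition}

\begin{proposition}\label{prop:alg}
Fix $\beta>\omega/3$. Given $k,s,\eta,\alpha,\delta$, one can exactly learn every Boolean function of degree at most $k$ that is $(s,\eta)$-visible at $R$, from $M=\poly(\log n,\alpha^{-k},1/\eta,\log(1/\delta))$ examples in time $n^{\beta s}\poly(M,n)$.
\end{proposition}
\begin{proof}
We may assume $s\le k$, since $\deg G_U<k$ for $U\ne\emptyset$. Let $\rho=\frac12(\alpha/16)^k\eta$ and $\tau=\rho^\kappa<\rho$, with $\kappa$ from Lemma~\ref{lem:outlier}.

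\emph{Sampling.} For each oracle, first compute an estimate $p'\in[0,1]$ of its bias $p$ to within $\tau/(4k)$. Then draw fresh examples. For each example $x$, draw independent signs $y_1,\dots,y_n$ with $\E[y_i\mid x]=x_i-p'$. For $|S|\le2k$, the mean $\E[f(x)y_S]=\E_p[f\prod_{i\in S}(x_i-p')]$ is within $|S||p-p'|\le\tau/2$ of
\[z_S(p)=(p(1-p))^{|S|}G_S(p)\;,\]
by~(\ref{eqn:fourier}). By Hoeffding's bound, the stated number of examples ensures with probability $1-\delta/3$ that the empirical mean of $f(x)y_S$ is within $\tau$ of $z_S(p)$ for all oracles and all $|S|\le2k$. We assume this from now on.

\emph{Finding the faces.} Start with $K=\{\emptyset\}$ and proceed in rounds. In a round, go through all $U\in K^+\setminus K$ with $|U|\le k$, all oracles, and all $v\in\{0,\dots,n\}$. Apply Lemma~\ref{lem:outlier} to the following two lists of vectors, whose coordinates are indexed by the examples of the oracle:
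\[f(x)\,y_Uy_I\quad(I\subseteq[v]\setminus U)\qquad\text{and}\qquad y_J\quad(J\subseteq[n]\setminus([v]\cup U))\;,\qquad |I|,|J|\le\lfloor s/2\rfloor\;.\]
At the end of the round, add to $K$ all subsets of the sets $U\cup I\cup J$ that were found. Stop if none was found.

Each list has at most $(n+1)^{s/2}$ entries, and within one call distinct pairs give distinct sets $S=U\cup I\cup J$. If $S$ is not a face, then $z_S(p)=0$ and the correlation is at most $\tau$. So the lemma applies with $Z=8^k$, and we always have $K\subseteq\Delta(f)$. Every set found contains a set $U\notin K$ and is therefore new. There are thus at most $8^k$ rounds, each with at most $(64^k+n8^k)\,t(n+1)$ calls. We choose the confidence of the calls so that all succeed with probability $1-\delta/3$.

Suppose that $K\ne\Delta(f)$ at the start of a round. By Proposition~\ref{prop:closure}, $G_U\ne0$ for some $U\in K^+\setminus K$, and necessarily $1\le|U|\le k$. Take $p$ and $j<s$ from the definition of visibility. The sum in~(\ref{eqn:russo}) has at most $8^k$ nonzero terms, so some face $S\supseteq U$ with $|S\setminus U|=j$ has $|G_S(p)|\ge8^{-k}\eta$. As $p(1-p)\ge\alpha/2$, we get $|z_S(p)|\ge2\rho$. Since $j\le2\lfloor s/2\rfloor$, some $v$ splits $S\setminus U$ into admissible sets $I$ and $J$. This pair has correlation at least $\rho$ and is found. Hence the process stops only when $K=\Delta(f)$.

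\emph{Finding the coefficients.} Each further example gives a linear equation for $(c_S)_{S\in K}$. A nonzero multilinear polynomial of degree at most $k$ is nonzero with probability at least $\alpha^k$ under $\mu_{p_1}$, as one sees by fixing the variables outside a maximal monomial. So while the solution is not unique, each example lowers the dimension of the solution space with probability at least $\alpha^k$. After $O((8/\alpha)^k\log(8^k/\delta))$ examples, Gaussian elimination yields $f$ with probability $1-\delta/3$.
\end{proof}

To obtain an SQ algorithm, we query $z_S(p)$ directly for all $S\supseteq U$ with $|S\setminus U|<s$. At the end we substitute estimates of $p_1$ and of the $G_S(p_1)$, $S\in K$, into~(\ref{eqn:taylor}), and round the coefficients to integers. This uses $n^s2^{O(k)}$ queries, with a tolerance that does not depend on $n$.

\section{How Many Levels Have to Be Searched}\label{sec:levels}

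In this section, $f$ is a Boolean function of degree at most $k$, and $G=G_U$ is nonzero with $U\ne\emptyset$. Thus $G\in\Z[q]$ and $\deg G<k$.

\begin{lemma}\label{lem:separated}
If $R$ is $\gamma$-separated, then $f$ is $(s,\eta)$-visible at $R$ with $s=\lceil k/t\rceil$ and $\eta=\frac12(t\gamma/33)^{2k}$.
\end{lemma}
\begin{proof}
Note that $k\le st\le2k$ and $t\gamma\le2$. Let $\eta_0$ be the maximum of $|G^{(j)}(p_i)|/j!$ over $i\in[t]$ and $j<s$. The residues of
\[\frac{q^{\,st-1-\deg G}\,G(q)}{\prod_{l}(q-p_l)^s}\]
sum to the leading coefficient of $G$, which is a nonzero integer. The residue at $p_i$ does not change if we replace $G$ by its Taylor polynomial of degree $s-1$ at $p_i$. On the circle $|q-p_i|=\gamma/2$, this Taylor polynomial has modulus at most $2\eta_0$, we have $|q|\le3/2$, and
\[\prod_l|q-p_l|\ge(\gamma/2)^t(i-1)!\,(t-i)!\ge(\gamma/8)^t\,t!\ge\Bigl(\frac{t\gamma}{8e}\Bigr)^t\;.\]
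Integrating over the $t$ circles gives $1\le t\gamma\,\eta_0\,(12e/(t\gamma))^{st}\le2\eta_0(33/(t\gamma))^{2k}$.
\end{proof}

\begin{lemma}\label{lem:height}
Let $R$ be algebraic, with $H$ and $h$ as in Theorem~\ref{thm:height}. Then $f$ is $(s,\eta)$-visible at $R$ with $s=\lfloor10k/(3H)\rfloor+1$ and $\eta=20^{-kh}$.
\end{lemma}
\begin{proof}
The measure $\MM$ is multiplicative, and it is at least $1$ on nonzero integer polynomials. By Jensen's formula, $\MM(G)$ is the geometric mean of $|G|$ on the circle $|q|=2$. So $\MM(G)\le10^k<2^{10k/3}$ by Lemma~\ref{lem:size}. If $G$ vanished to order $s$ at every point of $R$, then $P_R^s$ would divide $G$ in $\Z[q]$ by Gauss's lemma. This would give $2^{sH}\le\MM(G)$, contrary to the choice of $s$.

Hence there are $p\in R$ and $j<s$ such that $g=G^{(j)}/j!$ satisfies $g(p)\ne0$. We have $g\in\Z[q]$, and $\|g\|\le10^k$ by Lemma~\ref{lem:size}, since $\binom lj\le2^l$. Let $P=a\prod_z(q-z)$ be the minimal polynomial of $p$. It has degree at most $h$, and $\MM(P)\le2^h$. The resultant of $P$ and $g$ is a nonzero integer. Using $|g(z)|\le10^k\max(2,|z|)^k$ for the roots $z\ne p$, we obtain
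\[1\le|a|^k\prod_z|g(z)|\le|g(p)|\cdot10^{kh}\MM(P)^k\le|g(p)|\cdot20^{kh}\;.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:height}]
Since $\omega\le9/4$, Proposition~\ref{prop:alg} holds for every $\beta>3/4$. Theorem~\ref{thm:main} follows from Lemma~\ref{lem:separated} with $\beta=3/4+\epsilon$. The algebraic case of Theorem~\ref{thm:height} follows from Lemma~\ref{lem:height} with $\beta=9/10$. For given $k$, only finitely many nonzero polynomials satisfy the bounds of Lemma~\ref{lem:size}, and none vanishes at a transcendental number. So if some bias is transcendental, then $f$ is $(1,\eta)$-visible with $\eta>0$ depending only on $k$ and $R$.
\end{proof}

\section{The Height Determines the Exponent}\label{sec:lower}

Call $f$ \emph{$s$-immune} at $R$ if $\hat f(S,p)=0$ for all $p\in R$ and $1\le|S|\le s$. The main step towards Theorem~\ref{thm:lower} is the following converse of Lemma~\ref{lem:height}.

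\begin{proposition}\label{prop:immune}
For every $\alpha>0$ there is a constant $C$ such that the following holds for all $s\ge1$. If all roots of $P_R$ have distance at least $\alpha$ from $0$ and $1$, then some non-constant Boolean function of at most $CsH(R)$ variables is $s$-immune at $R$.
\end{proposition}

Some condition on the conjugates is needed. A function of $k$ variables that is $1$-immune at $R$ is also $1$-immune at every root $p\in(0,1)$ of $P_R$, because the $G_U$ have integer coefficients. If it is non-constant, then $|x|$ has conditional mean $kp$ given $f(x)\ne f(0)$, and this forces $p\ge1/k$.

We will build the function layer by layer. An \emph{$s$-design} in layer $j$ is a nonempty set of points of weight $j$ in $\{0,1\}^k$ on which every polynomial of degree at most $s$ has the same average as on the whole layer.

\begin{fact}[{\cite[Theorem~1.4]{KLP}}]\label{fact:klp}
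There is an absolute constant $c$ such that the following holds for $1\le s\le j\le k$. Let $N$ be an integer such that $N\binom jl/\binom kl\in\Z$ for $1\le l\le s$ and $\min\{N,\binom kj-N\}\ge(ck/s)^{cs}$. Then layer $j$ contains an $s$-design of size $N$.
\end{fact}

We take $c$ to be an integer with $c\ge11$. The divisibility conditions hold whenever $N$ is a multiple of
\begin{equation}\label{eqn:D}
D=\binom ks\operatorname{lcm}(1,\dots,s)\le(4ek/s)^s\le(ck/s)^{cs}\;,
\end{equation}
because $\binom kl$ divides $\binom ks\binom sl$, and $\binom sl$ divides $\operatorname{lcm}(1,\dots,s)$.

To choose the sizes of the designs, we need many small integer polynomials that are flat at the roots of $P_R$ without vanishing there.

\begin{lemma}\label{lem:flat}
Let $P\in\Z[q]$ have degree $d\ge1$. Let $s\ge1$ and $a,b\ge0$ be integers, and put $k=a+b+2sd$. Then there is a polynomial $\Phi=q^a(1-q)^bW\in\Z[q]$ such that
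\[P^s\mid\Phi'\;,\qquad\Phi\equiv(P')^{2s}q^{a+s}(1-q)^{b+s}\pmod P\;,\]
where $W$ is a polynomial with $\deg W\le2sd$ and $\|W\|\le(5d^2\|P\|^2\cdot ek/s)^s$.
\end{lemma}
\begin{proof}
Let $\Theta_0=(P')^{2s}q^{a+s}(1-q)^{b+s}$ and $\Theta_{j+1}=\Theta_j'/P'$. By induction, for $0\le j\le s$,
\[\Theta_j=(P')^{2(s-j)}q^{a+s-j}(1-q)^{b+s-j}\,W_j\;,\]
where $W_0=1$ and
\[W_{j+1}=q(1-q)\bigl(2(s-j)P''W_j+P'W_j'\bigr)+\bigl((a+s-j)(1-q)-(b+s-j)q\bigr)P'W_j\;.\]
Thus $\deg W_j\le jd$ and $\|W_{j+1}\|\le(6sd^2+2kd)\|P\|\|W_j\|\le5kd\|P\|\|W_j\|$. Define
\[\Phi=\sum_{j=0}^s(-P)^j\,\frac{\Theta_j}{j!}\;,\qquad\text{so that}\qquad W=\sum_{j=0}^s(-P)^j\bigl((P')^2q(1-q)\bigr)^{s-j}\frac{W_j}{j!}\;.\]
Then $\Phi\equiv\Theta_0\pmod P$, and the derivative telescopes to $\Phi'=(-P)^s\Theta_s'/s!$. Each term of $W$ has degree at most $2sd$, and
\[\|W\|\le(5d^2\|P\|^2)^s\sum_{j\le s}\frac{k^j}{j!}\le(5d^2\|P\|^2)^s(ek/s)^s\;.\]

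It remains to show that $\Theta_j/j!\in\Z[q]$ for $j\le s$. Near a point $q$ with $P'(q)\ne0$, the function $P$ is a local coordinate, and $\Theta_j$ is the $j$-th derivative of $\Theta_0$ with respect to it. So $\Theta_j(q)/j!$ is the coefficient of $y^j$ when $\Theta_0(q+\xi)$ is expanded in $y=P(q+\xi)-P(q)$. Substitute $\xi=P'(q)v$ and $y=P'(q)^2w$. Then
\[w=v+\sum_{l\ge2}\frac{P^{(l)}(q)}{l!}P'(q)^{l-2}v^l\;.\]
This series has coefficients in $\Z[q]$ and linear term $v$, so its inverse $v(w)$ lies in $\Z[q][[w]]$. Moreover, $P'(q+P'(q)v)$ is divisible by $P'(q)$ in $\Z[q,v]$. Hence $\Theta_0(q+\xi)\in P'(q)^{2s}\,\Z[q][[w]]$. Its coefficient at $w^j$ is $(P')^{2j}\Theta_j/j!$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:immune}]
Let $P=P_R$, $d=\deg P$, and $H=H(R)$. Then $P$ has simple roots, $1\le d\le H$, and $\|P\|\le(3/2)^d\MM(P)\le4^H$. Put
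\[m=4cs\lceil H\rceil\;,\qquad k=Lm\;,\qquad\Gamma=(ck/s)^{cs}=(4c^2L\lceil H\rceil)^{cs}\le(8c^2L)^{m/4}\;,\]
where $L\ge8$ is a sufficiently large integer depending only on $\alpha$. Our function will have $k\le8cL\cdot sH$ variables.

Every real polynomial $E$ of degree at most $k$ has a unique expansion
\[E=\sum_{j=0}^kN_j(E)\,q^j(1-q)^{k-j}\;,\]
which is obtained by padding its terms with powers of $q+(1-q)$. The $N_j(E)$ are integers if $E\in\Z[q]$. If $E=q^a(1-q)^bW$, then $N_j(E)=0$ unless $a\le j\le k-b$, and $|N_j(E)|\le2^{k-a-b}\|W\|$ for all $j$. Consider the real vector space
\[\VV=\{E\in\R[q]:\ \deg E\le k,\quad q^m(1-q)^m\mid E,\quad P^s\mid E'\}\;.\]

\emph{Step 1: $\VV$ is spanned by integer polynomials $E$ with $|N_j(E)|\le2^m\Gamma$ for all $j$.} We use two families in $\VV$. The first consists of the polynomials $q^a(1-q)^bP^{s+1}$ with $a,b\ge m$ and $a+b=k-(s+1)d$. They satisfy $|N_j|\le8^{(s+1)H}\le2^m$, and they span all members of $\VV$ that are divisible by $P^{s+1}$.

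The second family consists of the polynomials $\Phi$ from Lemma~\ref{lem:flat} with $a,b\ge m$ and $a+b=k-2sd$. They satisfy
\[|N_j(\Phi)|\le2^{2sd}(5d^2\,16^H)^s(ek/s)^s\le2^{11sH}(ek/s)^s\le2^m\Gamma\;.\]
At a root $z$ of $P$, the value $\Phi(z)$ equals $(z/(1-z))^a$ times a nonzero factor that does not depend on $a$. The $d$ numbers $z/(1-z)$ are distinct and nonzero, and $a$ takes at least $d$ consecutive values. By Vandermonde's determinant, the second family spans $\R[q]/(P)$. So from any $E\in\VV$ we can subtract a combination of the second family to make it divisible by $P$. Since its derivative is divisible by $P^s$, it is then divisible by $P^{s+1}$ and lies in the span of the first family.

\emph{Step 2: some $\tilde E\in\VV$ satisfies $\frac14\binom kj\le N_j(\tilde E)\le\frac34\binom kj$ for $m\le j\le k-m$.} We modify the constant $1/2$ near the two ends. Let $\lambda=1+1/\alpha$ and
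\[\Pi(u)=\prod_{z:\,P(z)=0}\Bigl(1-\frac{1-z}{z}\,u\Bigr)^{s+1}\;.\]
This is a real polynomial of degree at most $m$, and $|(1-z)/z|\le\lambda$ for each root $z$. Let $\Omega$ be the product of $\Pi$ with the part of the power series $1/\Pi$ of degree less than $2m$. Then $\Omega-1$ has only terms of degree in $[2m,3m)$, and
\[\|\Omega\|\le(2\lambda)^m\cdot\lambda^{2m}\sum_{l<2m}\binom{m+l-1}{l}\le(16\lambda^3)^m\;.\]
Define a polynomial $E_0$ by
\[\sum_jN_j(E_0)\,u^j=\Omega(u)\sum_{j<m}\binom kju^j\;.\]
Substituting $u=q/(1-q)$ shows that $P^{s+1}$ divides $E_0$. We have $N_j(E_0)=\binom kj$ for $j<m$, and $N_j(E_0)=0$ for $m\le j<2m$ and for $j\ge4m$. For $2m\le j<4m$ and $L\ge128e\lambda^3$,
\[|N_j(E_0)|\le(16\lambda^3)^m(eL)^m\le\tfrac12(L/2)^{2m}\le\tfrac12\binom kj\;.\]
Exchanging the roles of $q$ and $1-q$ gives a multiple $E_1$ of $P^{s+1}$ with the same properties for $k-j$ in place of $j$. Since $N_j(1)=\binom kj$ and $k\ge8m$, the polynomial $\tilde E=(1-E_0-E_1)/2$ is as required.

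\emph{Step 3: rounding.} Choose a basis of $\VV$ among the polynomials of Step~1. Round the at most $k+1$ coordinates of $\tilde E$ in this basis to multiples of the number $D\le\Gamma$ from~(\ref{eqn:D}). We obtain $E\in\VV$ such that each $N_j(E)$ is a multiple of $D$ and differs from $N_j(\tilde E)$ by at most $(k+1)2^m\Gamma^2$. Since $m\ge44$, for $L$ larger than an absolute constant we have
\[(k+1)2^m\Gamma^2+\Gamma\le(Lm+2)\,2^m(8c^2L)^{m/2}\le\tfrac14L^m\le\tfrac14\binom km\;.\]
Hence $\Gamma\le N_j(E)\le\binom kj-\Gamma$ for $m\le j\le k-m$, while $N_j(E)=0$ for all other $j$.

\emph{Step 4: the function.} For each $j\in[m,k-m]$, Fact~\ref{fact:klp} provides an $s$-design of size $N_j(E)$ in layer $j$. Let $g:\{0,1\}^k\to\{0,1\}$ be the indicator of their union. It is non-constant, since the union is nonempty and misses the origin. Let $\bar g(x)=N_{|x|}(E)/\binom k{|x|}$. By the design property and~(\ref{eqn:fourier}), $G_S^g=G_S^{\bar g}$ for $|S|\le s$. The function $\bar g$ is symmetric and $G_\emptyset^{\bar g}=E$. So for $|S|=l$, formula~(\ref{eqn:russo}) gives
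\[\binom kl\,G_S^{\bar g}=\frac{E^{(l)}}{l!}\;.\]
For $1\le l\le s$ the right side vanishes on $R$, because $P^s\mid E'$. Thus $f=1-2g$ is $s$-immune at $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\lfloor k/(CH)\rfloor\ge1$. Take $f$ from Proposition~\ref{prop:immune}, padded to $k$ variables. For a uniformly random injection $\pi:[k]\to[n]$, let the target be $f_\pi(x)=f(x_{\pi(1)},\dots,x_{\pi(k)})$.

Write a query at bias $p$ as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Its \emph{default answer} $\E_p[\phi_0]+\E_p[f]\,\E_p[\phi_1]$ does not depend on $\pi$. The error of this answer is $\sum_S\hat\phi_1(S,p)\hat f_\pi(S,p)$, summed over $S\subseteq\pi([k])$ with $|S|>s$. By Cauchy--Schwarz and Parseval, the mean square of the error is at most
\[\sum_{|S|>s}\hat\phi_1(S,p)^2\,\Pr[S\subseteq\pi([k])]\le(k/n)^{s+1}\;.\]
Let the oracle give the default answer whenever it is valid. Fix the coins of the learner and consider its run on default answers. Except with probability $Q(k/n)^{s+1}/\tau^2$ over $\pi$, all these answers are valid, and the learner outputs a hypothesis that does not depend on $\pi$. This hypothesis equals $f_\pi$ only if it is non-constant and its first relevant variable lies in $\pi([k])$, which has probability at most $k/n\le1/3$. Therefore $Q(k/n)^{s+1}/\tau^2\ge1/3$, and $s+1>k/(CH)$.
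\end{proof}

\section{Further Results and Open Problems}\label{sec:further}

\subsection{A Smaller Exponent for Juntas under Arbitrary Biases}\label{sec:junta}

Counting roots, as in~\cite{AM} and in Lemma~\ref{lem:separated}, allows $G_U$ to have nearly $k$ roots among the biases. For juntas this cannot happen unless many of them equal $1/2$.

\begin{lemma}\label{lem:roots}
There is an absolute constant $\varrho_0>0$ with the following property. Let $f$ be a Boolean $k$-junta and $G=G_U\ne0$. Let $N$ be the number of roots of $G$, counted with multiplicity, that lie within $\varrho_0$ of $[0,1]$ and differ from $0$, $\frac12$, and $1$. Let $\nu$ be the multiplicity of $\frac12$ as a root. Then $N+0.9\nu\le0.94k$.
\end{lemma}
\begin{proof}
The polynomial $G$ is the expectation of a $|U|$-fold difference of $f$. This difference is bounded by $2^{|U|}$ and depends on at most $k-|U|$ variables. Thus $|G(z)|\le2^{|U|}(|z|+|1-z|)^{k-|U|}$ for all complex $z$.

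Write $z=(w+1)^2/(4w)$ with $|w|\ge1$, and let $\MM_*(F)$ be the geometric mean of $|F(z)|$ over the circle $|w|=5$. On this circle $|z|+|1-z|=2.6$, so $\MM_*(G)\le2.6^k$. If $z_0$ corresponds to $w_0$, then $z-z_0=(w-w_0)(w-w_0^{-1})/(4w)$. By Jensen's formula, $\MM_*(z-z_0)$ equals $\sigma(z_0):=\max(5,|w_0|)/4$.

Consider the integer polynomial
\[F(z)=z^2(1-z)^2(2z-1)=2(w/4)^5(1-w^{-2})^3(1-w^{-4})\;.\]
We have $|F(z)|^{1/5}\le1.177\,\sigma(z)$ for all $z$. For $|w|\ge5$ this holds because $2\cdot1.04^3\cdot1.0016<1.177^5$, and for $|w|<5$ it follows from the maximum principle. On $[0,1]$ the maximum of $|F|^{1/5}$ is $5^{-1/2}<0.358\cdot\frac54$. So we can choose $\varrho_0$ such that $|F(z)|^{1/5}\le0.358\,\sigma(z)$ within distance $\varrho_0$ of $[0,1]$.

Remove all factors $z$, $1-z$, and $2z-1$ from $G$. These have measures $1.25$, $1.25$, and $2.5$. What remains is an integer polynomial $G_1$ of degree at most $k-\nu$ with $\MM_*(G_1)\le2.6^k/2.5^\nu$. Let $a$ be its leading coefficient. The resultant of $G_1$ and $F$ is a nonzero integer, so
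\[1\le|a|\prod_{z:\,G_1(z)=0}|F(z)|^{1/5}\le2.6^k\cdot2.5^{-\nu}\cdot1.177^{\,k-\nu-N}\cdot0.358^N\;.\]
Taking natural logarithms gives $1.19N+1.079\nu\le1.1185k$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Let $s=\lfloor0.94k/(t-0.1)\rfloor+1$ and $\varrho=\min\{\varrho_0,\gamma/2,\alpha\}$, and let $G=G_U\ne0$. The open discs of radius $\varrho$ around the biases are disjoint and miss $0$ and $1$. At most one of them contains $\frac12$. If each contained $s$ roots of $G$, we would have $N+0.9\nu\ge(t-0.1)s>0.94k$. So the disc around some $p\in R$ contains only $j<s$ roots.

Write $G=AB$, where $A$ is monic and has exactly these $j$ roots. The leading coefficient of $B$ is a nonzero integer, so $|B(z)|\ge(\varrho/2)^{k-j}$ for $|z-p|\le\varrho/2$. By Cauchy's estimate, the Taylor coefficients of $1/B$ at $p$ of order at most $j$ have modulus at most $(2/\varrho)^k$. The $j$-th Taylor coefficient of $A=G\cdot(1/B)$ is $1$. Hence some Taylor coefficient of $G$ at $p$ of order at most $j$ has modulus at least $\eta=(\varrho/2)^k/s$. Thus $f$ is $(s,\eta)$-visible, and we apply Proposition~\ref{prop:alg} with $\beta=0.755$.
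\end{proof}

\subsection{Biases That Are as Hard as the Uniform Distribution}

We construct a function of $O(t)$ variables that is balanced under $t$ different biases.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $m\ge2$ be a power of two with $t\le m\le2t$. Define $C_1(y)=y$ and $C_{2l}=C_l^2-2$. Then $C_m(2\cos\theta)=2\cos m\theta$ and $C_m\equiv y^m\pmod2$. With $\theta_j=(2j-1)\pi/(2m)$, let
\[B(u)=(1+u^2)^{2m}\,u^mC_m(u+u^{-1}-4)=\prod_{j=1}^m(1+u^2)^2\bigl(1-(4+2\cos\theta_j)u+u^2\bigr)\;.\]
This is an integer polynomial $\sum_l B_lu^l$, and it is congruent to $(1+u)^{6m}$ modulo $2$. The coefficients $1,6,3,12,3,6,1$ of $(1+u^2)^2(1+6u+u^2)$ are at most those of $(1+u)^6$, so $|B_l|\le\binom{6m}l$. Consequently, there is a function $g:\{0,1\}^{6m}\to\{-1,1\}$ with $\sum_{|x|=l}g(x)=B_l$ for all $l$. Letting $g=1$ on a lexicographic initial segment of each layer makes $g$ computable in time $\poly(m)$.

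We have $\E_p[g]=(1-p)^{6m}B(p/(1-p))$, which vanishes if $1/(p(1-p))=6+2\cos\theta_j$ for some $j$. This is the case for
\[p=\frac12+\frac{\cos\varphi}{2\sqrt{1+\cos^2\varphi}}\;,\qquad\varphi\text{ an odd multiple of }\frac{\pi}{4m}\;.\]
There are $m$ such angles in $[\pi/4,3\pi/4]$. On this interval $p\in[1/5,4/5]$ and $-dp/d\varphi\ge0.19$. So the resulting biases are separated by $0.19\pi/(2m)\ge1/(7t)$. Let $R$ consist of $t$ of them.

Now let $f$ be a $k$-junta on $\{-1,1\}^n$, and let $(y,f(y))$ be a uniform example. Given $p\in R$, replace each $y_i$ by an independent block $x^i$, drawn from $\mu_p$ conditioned on $g(x^i)=y_i$. Rejection sampling does this efficiently, with negligible error from approximating $p$. Since $g$ is balanced under $\mu_p$, the string $(x^1,\dots,x^n)$ has distribution $\mu_p$. Its label is $f(g(x^1),\dots,g(x^n))$, which is a $6mk$-junta on $6mn$ variables, and $6m\le12t$. We can therefore simulate all $t$ oracles and learn this composition. Substituting one fixed block for each value of $y_i$ recovers $f$.
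\end{proof}

\subsection{Open Problems}

Our bounds determine the exponent only up to a constant factor. For worst-case biases, the proofs above suggest that the best constant is tied to the number of roots that an integer polynomial with $|B_l|\le\binom kl$ can have on the positive axis. It would be interesting to find this constant.

Theorem~\ref{thm:lower} applies to statistical queries, whereas Theorem~\ref{thm:reduction} applies to all algorithms but only to special biases. Is there a reduction from the uniform distribution to a rational bias such as $1/3$? And what is the right exponent when some conjugates of the biases are very close to $0$ or $1$?

\end{document}
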